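# Count, Don't Invert: Why Is Action Variability Enough for JEPA to Identify Causal States?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Huang and Shi (2026) recently showed that an action-conditioned joint-embedding predictive architecture (JEPA) can identify latent causal states up to permutation and component-wise invertible maps. Their encoder is not assumed invertible, and much of their proof is spent overcoming this. It derives conditional independences from mutual-information identities, constructs a local inverse of the encoder, and differentiates that inverse twice. This work gives a proof that needs none of these steps. We first show, from the inequality $\log x\le x-1$, that an optimal predictor reproduces the true likelihood ratios. We then count dimensions: a space of dimension $2d$, supplied by the actions, lies in the span of $2d$ vectors supplied by the encoder, so the two coincide. This one equality shows both that the Jacobian is nonsingular and that it mixes no coordinates. Separately, we determine when the lower bound of the objective, on which both proofs rely, is attained.

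## 1 Introduction

A JEPA learns a world model by predicting the next representation from the current representation and an action (LeCun, 2022). Since it reconstructs no observations, it is not obvious what its coordinates mean. For Gaussian latent dynamics, Klindt et al. (2026) proved recovery of the state up to an orthogonal map. Liu et al. (2026, Theorem 3.3) obtained a finer conclusion for nonparametric dynamics: if actions vary the transition mechanisms enough, each learned coordinate is an invertible function of one latent coordinate.

The proof of that theorem is long, for an identifiable reason. It follows the standard argument of nonlinear independent component analysis (ICA), which differentiates the true latents with respect to the learned ones (Hyvärinen et al., 2019). That argument presupposes an invertible encoder, so in the JEPA setting an inverse must first be constructed. This leads to our question:

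> **Why do actions force component-wise recovery, and can this be seen without inverting the encoder?**

Our answer has three parts.

- In Sec. 2, we obtain the lower bound of the objective and a likelihood-ratio identity from a single inequality.
- In Sec. 3, we deduce the identifiability theorem from a dimension count. *The complete proof is Appendices C and D, and it invokes no earlier identifiability result.*
- In Sec. 4, we examine two hypotheses that the original proof uses but the original statement omits: the predictor factorizes, and the minimizer attains the lower bound. We show that neither can be deleted. This section is not needed for the proof.

## 2 A Latent Variable Model and a Likelihood-Ratio Identity

We first recall the model and objective of Liu et al. (2026), writing out the conventions under which their proof operates. We then derive the only property of the optimum that Sec. 3 needs.

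### 2.1 Setup: States, Contexts and Predictors

Write $s=s_t\in\mathcal S\subseteq\mathbb R^d$ for the latent state, and call $c=(s_{t-1},a_{t-1})$ the *context*. Actions lie in a Euclidean space and may be discrete or continuous. Let $\nu$ be the law of $c$ and $\mathcal C$ its support. The data follow

$$
s_{t,i}=f_i(s_{t-1,\mathrm{pa}_i},a_{t-1},\epsilon_{t,i}),\qquad x_t=g(s_t),
\tag{1}
$$

where the disturbances are independent of one another and of $c$. Hence

$$
p(s\mid c)=\prod_{i=1}^d p_i(s_i\mid c).
\tag{2}
$$

An encoder $h$ with values in $(0,1)^d$ produces the representation $z=r(s)$, where $r=h\circ g$. We abbreviate the predictor as

$$
m(z\mid c):=p_\phi\big(z\mid r(s_{t-1}),a_{t-1}\big).
$$

Throughout, "smooth" need only mean $C^2$, and the following conventions apply.

- **(C1) Domain.** $\mathcal S$ is a product of open intervals, for example $\mathbb R^d$.
- **(C2) Data.** Each $p_i$ is positive, smooth in $s_i$, and jointly continuous in $(s_i,c)$. The mutual information $I^\star:=I(s;c)$ is finite.
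- **(C3) Predictor.** $m(z\mid c)=\prod_j m_j(z_j\mid c)$, where each $m_j(\cdot\mid c)$ is a probability density on $\mathbb R$. For $z_j\in(0,1)$ it is positive, smooth in $z_j$, and jointly continuous in $(z_j,c)$.

In Appendix D of Liu et al. (2026), the product domain is invoked in Step III and the factorization in Step II. The remaining conditions are tacit there: that proof subtracts mutual informations, differentiates log-densities twice, and evaluates almost-everywhere identities at chosen contexts.

### 2.2 The Objective and Its Equality Case

With $H$ denoting differential entropy, the objective is

$$
\mathcal L_\lambda(h,\phi)=-\mathbb E[\log m(z\mid c)]-\lambda H(z).
\tag{3}
$$

It is considered on the pairs $(h,\phi)$ for which $z$ has a density and both terms are finite.

**Theorem 2.1.** *Let $\lambda\ge1$ and let $r$ be continuous. Then $\mathcal L_\lambda(h,\phi)\ge-I^\star$. If equality holds, then*

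$$
\frac{p(s\mid c)}{p(s\mid c')}=\frac{m(r(s)\mid c)}{m(r(s)\mid c')}
\qquad\text{for all } s\in\mathcal S \text{ and } c,c'\in\mathcal C.
\tag{4}
$$

*Proof.* See Appendix C. ∎

**One Function, Two Decompositions.** The value $-I^\star$ is the lower bound of Liu et al. (2026). What we take from its equality case is Eq. (4). After taking logarithms, the left side is a sum of functions of single latent coordinates, and the right side is a sum of functions of single learned coordinates. We next show that having many such functions ties the two sets of coordinates together.

## 3 Identifiability Analysis: Answering Why

We use the two assumptions of Liu et al. (2026).

**Assumption 3.1.** The observation map $g$ is invertible and smooth.

Our proof uses this only to know that $r=h\circ g$ is smooth.

**Assumption 3.2.** Put $q_i=\log p_i(s_i\mid c)$ and $w(s,c)=(q_1',\dots,q_d',q_1'',\dots,q_d'')^\top$, where primes denote derivatives in $s_i$. For every $s\in\mathcal S$ there are contexts $c^{(0)},\dots,c^{(2d)}\in\mathcal C$ for which

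$$
L=\big[\,w(s,c^{(1)})-w(s,c^{(0)}),\ \dots,\ w(s,c^{(2d)})-w(s,c^{(0)})\,\big]
\tag{5}
$$

is invertible.

The original assumption is the case in which these contexts share a previous state and differ in the action. Informally, combinations of log-likelihood ratios can realize any gradient and any diagonal Hessian at $s$.

**Theorem 3.3** (Liu et al., 2026). *In the setting of Sec. 2.1, let Assumptions 3.1 and 3.2 hold and let $\lambda\ge1$. Let $(h,\phi)$, with $h$ smooth, be a global minimizer of Eq. (3) attaining the lower bound $-I^\star$. Then there are a permutation $\pi$ and smooth functions $\rho_1,\dots,\rho_d$ such that*

$$
z=\big(\rho_1(s_{\pi(1)}),\dots,\rho_d(s_{\pi(d)})\big)\qquad\text{on all of }\mathcal S.
\tag{6}
$$

*Each $\rho_j$ has nowhere vanishing derivative, and so is invertible onto its image.*

*Proof.* See Appendix D. ∎

**Implication: Answering Why.** At a given point, record a function by its gradient and Hessian. Sums of functions of single $s_i$ then form a space of dimension exactly $2d$. Sums of functions of single $z_j$ form a space of dimension at most $2d$, however degenerate the encoder may be. Action variability puts the first space inside the second, so they are equal. In particular, both $z_j$ and $z_j^2$ have diagonal Hessians in $s$. This is possible only if the gradient of $z_j$ has at most one nonzero entry.

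## 4 From the Lower Bound to Global Minimizers: Answering When

The original theorem is stated for a global minimizer with $\lambda>1$. Its proof takes that minimizer to attain the lower bound, as the authors' Theorem 2.1 requires and as their Step II says explicitly. It also takes the predictor to factorize. We now check that nothing is lost by stating these two hypotheses.

**Neither Hypothesis Can Be Deleted.** Let $d\ge2$, let $g$ be the identity, and draw the action uniformly from $\{0,1,2\}^d$, independently of the past. Let $s_i$ have law $\mathcal N(0,1)$, $\mathcal N(1,1)$ or $\mathcal N(0,2)$ according as $a_i=0$, $1$ or $2$. The actions $0,e_1,\dots,e_d,2e_1,\dots,2e_d$ give

$$
L=\begin{pmatrix}I_d&\tfrac12\operatorname{diag}(s)\\0&\tfrac12I_d\end{pmatrix},
$$

so Assumption 3.2 holds.

The $s_i$ are independent, so applying their distribution functions gives a uniform point of the cube. Following Hyvärinen and Pajunen (1999), rotate its first two coordinates about $(\frac12,\frac12)$ by an angle depending smoothly on the radius. Take the angle to be $\pi/4$ for small radii and $0$ for radii at least $\frac14$. This preserves volume, so the resulting $z$ is uniform. It is a diffeomorphic image of $s$ and violates Eq. (6).

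If predictors need not factorize, this encoder attains $-I^\star$ with its exact conditional density. If instead the predictor class contains only the uniform density, then $\mathcal L_\lambda=-\lambda H(z)\ge0$, and this encoder is a global minimizer that misses the bound.

**Unrestricted Model Classes.** When capacity is no obstacle, we can say exactly which global minimizers are component-wise.

**Proposition 4.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose also that $g^{-1}$ and the marginal densities $p(s_i)=\int p_i(s_i\mid c)\,\nu(dc)$ are smooth, and that*

$$
\int\sup_{s\in K}\|\nabla_s\log p(s\mid c)\|\,\nu(dc)<\infty\quad\text{for every compact }K\subset\mathcal S.
\tag{7}
$$

*Minimize Eq. (3) over all smooth encoders and all predictors satisfying (C3).*

*(a) If $\lambda=1$, or if $\lambda>1$ and $s_1,\dots,s_d$ are marginally independent, then global minimizers exist. All of them attain $-I^\star$ and satisfy Eq. (6).*

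*(b) If $\lambda>1$ and $s_1,\dots,s_d$ are not marginally independent, then no global minimizer has the form of Eq. (6) with invertible $\rho_j$.*

*Proof.* See Appendix E. ∎

**Implication: Answering When.** In this setting, a global minimizer is component-wise if and only if it attains the bound. Theorem 3.3 therefore covers every minimizer for which the conclusion is true. For dependent latent states, the guarantee survives only at $\lambda=1$ among the weights $\lambda\ge1$, which is why we include that endpoint.

## 5 Conclusion

We reproved component-wise identifiability for action-conditioned JEPAs from one inequality, one dimension count, and connectedness of the domain. The argument stays in the latent coordinates, and invertibility of the encoder appears only as a consequence.

## Reproducibility Statement

The paper contains no experiments. All hypotheses are listed in Secs. 2–4, and the proofs appear in Appendices C–E.

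# Appendix

## A Related Work

**Identifiability of JEPA.** The model, the objective, its lower bound and Theorem 3.3 are due to Liu et al. (2026). They also reach the identity in Eq. (4), by a longer route, and our closing connectedness argument is the standard one that they use. Mikulasch and Zenke (2026) study the objective at $\lambda=1$ without an invertible encoder, and assume attainment explicitly. Their results concern exponential families, with component-wise recovery for diagonal Gaussians. The transitions here are nonparametric.

**Nonlinear ICA.** Assumption 3.2 and the device of subtracting a reference context come from Hyvärinen et al. (2019). Their Theorem 1 requires the learned map to have a smooth inverse, so it does not by itself give Theorem 3.3. For exponential families, Khemakhem et al. (2020) relate the true and learned sufficient statistics linearly. Our count can be viewed as a pointwise analogue, with gradients and Hessians in place of sufficient statistics. Montagna (2025) obtains a scaled-permutation Jacobian at the mean of Gaussian sources by comparing diagonal Hessians, again for invertible maps. In contrast, our count yields nonsingularity and the absence of mixing together. We know of no earlier proof of the nonparametric theorem that does so.

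**Variational Information Bounds.** At $\lambda=1$, Eq. (3) is the negative of the bound of Barber and Agakov (2003). Appendix C is the usual proof of the bound of Nguyen et al. (2010) and of its equality case; see also Poole et al. (2019). Sasaki and Takenouchi (2022) connect such density-ratio optima to nonlinear ICA. The saving here comes from applying the inequality directly to the latent pair $(s,c)$.

**Web Geometry.** An identity $\sum_i\alpha_i(s_i)=\sum_j\gamma_j(r_j(s))$ is what web geometers call an abelian relation. Bounding the number of such relations through their Taylor coefficients is classical (Pereira and Pirio, 2011). Our count is in that spirit, although it uses no result of that theory.

## B Limitations

Like the original theorem, Theorem 3.3 concerns exact population optima with the correct latent dimension. It gives no guarantee for approximate optima or for contrastive surrogates of the entropy. A Gaussian predictor on $\mathbb R^d$ is allowed by (C3), but it places mass outside the cube and so cannot attain the bound exactly.

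Continuity in $c$ is used once, to pass from almost every context to every context. It can be dropped if the actions are discrete, each has positive probability at every previous state, and Assumption 3.2 holds at every fixed previous state. One then fixes a previous state outside a null set and uses continuity in $s$ alone.

## C Proof of Theorem 2.1

*Proof.* Let $p(s)$ and $u(z)$ be the marginal densities of $s$ and $z=r(s)$. Define

$$
R(s,c)=\frac{m(r(s)\mid c)}{u(r(s))}\cdot\frac{p(s)}{p(s\mid c)},
$$

which is almost surely positive and finite. Since $r(s)$ has density $u$ when $s$ has density $p(s)$,

$$
\mathbb E R=\iint\frac{m(r(s)\mid c)}{u(r(s))}\,p(s)\,ds\,\nu(dc)
=\iint_{\{u>0\}}m(z\mid c)\,dz\,\nu(dc)\le1 .
$$

The unit cube has volume one, so $H(z)\le0$. As $\lambda\ge1$, this gives

$$
-\mathbb E\log R=-\mathbb E\log m(z\mid c)-H(z)+I^\star\le\mathcal L_\lambda+I^\star .
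$$

Now $x-1-\log x\ge0$, with equality only at $x=1$. Therefore

$$
0\le\mathbb E[R-1-\log R]\le\mathcal L_\lambda+I^\star ,
\tag{8}
$$

which proves the lower bound.

If the bound is attained, Eq. (8) forces $R=1$ almost surely. Because $p(s\mid c)>0$, this holds $ds\otimes\nu$-almost everywhere. Dividing $R(s,c)=1$ by $R(s,c')=1$ gives Eq. (4) for $ds\otimes\nu\otimes\nu$-almost every $(s,c,c')$. This measure has full support in $\mathcal S\times\mathcal C\times\mathcal C$, and both sides of Eq. (4) are continuous, so they agree everywhere. ∎

## D Proof of Theorem 3.3

**Proof sketch.** Step I determines the form of the gradients $\nabla r_j$ at one point. Step II shows that this form is the same at all points.

*Proof.* **Step I: Counting dimensions.** Fix $s\in\mathcal S$ and evaluate all derivatives there. For a smooth function $F$, write $DF=(\nabla F,\nabla^2F)$. Consider the vector spaces

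$$
V=\{(v,\Lambda):v\in\mathbb R^d,\ \Lambda\text{ a diagonal }d\times d\text{ matrix}\},
$$

$$
W=\operatorname{span}\big\{(\nabla r_j,\nabla^2r_j),\ (0,\nabla r_j\nabla r_j^\top):j=1,\dots,d\big\}.
$$

Thus $\dim V=2d$ and $\dim W\le2d$.

Take the contexts that Assumption 3.2 provides at $s$, and put

$$
F_\ell=\log p(\cdot\mid c^{(\ell)})-\log p(\cdot\mid c^{(0)}),\qquad \ell=1,\dots,2d.
$$

By Eq. (2), $F_\ell$ has a diagonal Hessian. Its gradient and the diagonal of its Hessian form the $\ell$-th column of $L$. Hence $DF_1,\dots,DF_{2d}$ is a basis of $V$.

By Eq. (4) and (C3), we also have $F_\ell=\sum_j\gamma_{\ell j}\circ r_j$, where $\gamma_{\ell j}=\log m_j(\cdot\mid c^{(\ell)})-\log m_j(\cdot\mid c^{(0)})$. For any smooth $\gamma$ of one variable, the chain rule gives

$$
D(\gamma\circ r_j)=\gamma'(r_j)\,(\nabla r_j,\nabla^2r_j)+\gamma''(r_j)\,(0,\nabla r_j\nabla r_j^\top)\in W .
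$$

So every $DF_\ell$ lies in $W$. Thus $V\subseteq W$, and comparing dimensions yields

$$
V=W.
\tag{9}
$$

The first components in Eq. (9) show that $\nabla r_1,\dots,\nabla r_d$ span $\mathbb R^d$, so they are linearly independent. The second components show that each $\nabla r_j\nabla r_j^\top$ is diagonal, that is, $\partial_ir_j\,\partial_kr_j=0$ for $i\ne k$. Therefore each $\nabla r_j$ has exactly one nonzero entry.

**Step II: From one point to the whole domain.** Fix $j$. By Step I, the open sets $\{s:\partial_ir_j(s)\ne0\}$, for $i=1,\dots,d$, are disjoint and cover $\mathcal S$. Since $\mathcal S$ is connected, one of them is all of $\mathcal S$. Call its index $\pi(j)$.

The other partial derivatives of $r_j$ vanish on the product of intervals $\mathcal S$. Hence $r_j(s)=\rho_j(s_{\pi(j)})$, where $\rho_j'$ never vanishes, so $\rho_j$ is strictly monotone. Finally, linear independence of the gradients makes $\pi$ injective, and hence a permutation. ∎

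## E Proof of Proposition 4.1

*Proof.* **Step I: A reference pair.** Let $y_i$ be the marginal distribution function of $s_i$, evaluated at $s_i$. Then $s\mapsto y$ is a smooth component-wise diffeomorphism onto the cube, and composing it with $g^{-1}$ gives an encoder. The conditional and marginal densities of $y$ are

$$
m^0(y\mid c)=\prod_i\frac{p_i(s_i\mid c)}{p(s_i)},\qquad u^0(y)=\frac{p(s)}{\prod_ip(s_i)} .
$$

The density $m^0$ satisfies (C3). It is available as a predictor for any encoder whose $r$ is a diffeomorphism onto the cube, since $(z_{t-1},a_{t-1})$ then determines $c$.

Because $I(s_i;c)\le I^\star<\infty$, the variable $\log m^0$ is integrable. So is $\log u^0$, because $m^0/u^0=p(s\mid c)/p(s)$. Put

$$
T=\mathbb E\log u^0(y)=D_{\mathrm{KL}}\Big(p(s)\,\Big\|\,\prod_ip(s_i)\Big).
$$

Then $H(y)=-T$ and $\mathbb E\log m^0=I^\star+T$, so this pair has loss

$$
-I^\star+(\lambda-1)T .
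\tag{10}
$$

In case (a) this equals $-I^\star$. Theorems 2.1 and 3.3 now give (a).

**Step II: Reduction to the reference pair.** Let $\lambda>1$, and suppose some global minimizer has the form of Eq. (6) with invertible $\rho_j$. The divergence between a law and the product of its marginals is unchanged by such a map. Hence

$$
-H(z)=T+\sum_jD_{\mathrm{KL}}\big(\operatorname{law}(z_j)\,\|\,\mathrm{Unif}(0,1)\big)\ge T .
$$

By Theorem 2.1, the loss $\mathcal L_\lambda=\mathcal L_1-(\lambda-1)H(z)$ of this minimizer is at least the value in Eq. (10). So the reference pair is also a global minimizer.

**Step III: First variation.** Let $v$ be an infinitely differentiable vector field with compact support in the open cube, and let $J_v$ be its Jacobian. For small $|\varepsilon|$, the map $y\mapsto y+\varepsilon v(y)$ is a diffeomorphism of the cube. The representation $y+\varepsilon v(y)$ with predictor $m^0$ has loss

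$$
\Phi(\varepsilon)=-\mathbb E\log m^0\big(y+\varepsilon v(y)\mid c\big)-\lambda H(y)-\lambda\,\mathbb E\log\det\big(I_d+\varepsilon J_v(y)\big).
$$

By Eq. (7), on each compact set $\|\nabla_y\log m^0\|$ is bounded by a $\nu$-integrable function of $c$. We may therefore differentiate under the expectation. Using minimality and integrating by parts for each $c$, we get

$$
0=\Phi'(0)=-\mathbb E[v\cdot\nabla_y\log m^0]-\lambda\,\mathbb E[\operatorname{div}v]
=(1-\lambda)\int u^0\operatorname{div}v\,dy .
$$

As $v$ is arbitrary, $u^0$ has zero distributional gradient on the cube. Thus $u^0=1$ almost everywhere, and the $s_i$ are independent. This proves (b). ∎

## F Discussion: What the Shorter Proof Removes

The table compares Appendices C and D of Liu et al. (2026) with Appendices C and D above.

| Task | Original proof | This proof |
|---|---|---|
| Relate the predictor to the data | A three-term decomposition of the loss, two data-processing chains, two mutual-information chain rules, two conditional independences, and Bayes' rule | One inequality, Eq. (8) |
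| Show that the Jacobian is nonsingular | A separate rank argument | One dimension count, Eq. (9) |
| Exclude mixing | The inverse function theorem, second derivatives of a local inverse, and a linear system for each pair of coordinates | The same count |
| Pass to the whole domain | Inversion of the Jacobian, then connectedness | Connectedness |

The induced transition law in representation space and the local inverse of the encoder, the two auxiliary objects around which the original proof is organized, are never introduced in the proof of Theorem 3.3.
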